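\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\ph}{\widehat{p}_n}
\newcommand{\jz}{\langle z\rangle}
\newcommand{\liml}{\overset{\mathcal L}{\longrightarrow}}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{How to estimate the memory of the Elephant Random Walk\\ across its phase transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bercu and Laulin proved that the quasi-maximum likelihood estimator of the memory $p$ of the elephant random walk is asymptotically normal in the diffusive and superdiffusive regimes. Its limit law in the critical regime was left open. We prove a single Berry--Esseen bound for all $p\in[0,1]$: the studentized estimator is within Kolmogorov distance $C(1/\log n+n^{-4(1-p)})$ of an explicit Ornstein--Uhlenbeck functional, where $C$ is an absolute constant. Neither term can be improved. At the critical point, the limit is the Dickey--Fuller law and the error is $O((\log n)^{-2})$. We also find the exact error of the Gaussian approximation in the diffusive regime, all the sequences of parameters along which asymptotic normality holds, and shrinking confidence intervals which are valid uniformly on $[0,1]$.
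\end{abstract}

{\small\noindent\textbf{MSC:} primary 62M05; secondary 60F05; 60G42; 62E17

\noindent\textbf{Keywords:} Elephant random walk; Quasi-maximum likelihood; Berry--Esseen bound; Dickey--Fuller distribution; Uniform inference}

\section{Introduction}

The elephant random walk (ERW) of Sch\"utz and Trimper \cite{ST} is a walk on the integers whose steps are drawn from its own past. Its first step $X_1$ equals $1$ with probability $q$ and $-1$ otherwise. Given the first $n$ steps, an index $k$ is picked uniformly in $\{1,\dots,n\}$ and
\[
X_{n+1}=\begin{cases}+X_k&\text{with probability } p,\\ -X_k&\text{with probability } 1-p.\end{cases}
\]
The position $S_n=X_1+\dots+X_n$ is of order $\sqrt n$ in the diffusive regime $p<3/4$, of order $\sqrt{n\log n}$ in the critical regime $p=3/4$, and of order $n^{2p-1}$ in the superdiffusive regime $p>3/4$. See \cite{BB,Be,CGS} for the limit theorems, and \cite{MT,TV} for recent rates of convergence and local estimates.

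The estimation of the memory $p$ from one trajectory was initiated by Bercu and Laulin \cite{BL}. With $\Xb_k=S_k/k$, their estimator and its normalization are
\begin{equation}\label{DEF}
\ph=\frac{\sum_{k=1}^{n-1}\Xb_k(X_{k+1}+\Xb_k)}{2\sum_{k=1}^{n-1}\Xb_k^2},
\qquad V_n=4\sum_{k=1}^{n-1}\Xb_k^2 .
\end{equation}
They proved that $\ph$ is strongly consistent and that, for fixed $p<1$ with $p\ne3/4$,
\begin{equation}\label{CLT}
\tau_n=\sqrt{V_n}\,(\ph-p)\liml\mathcal N(0,1).
\end{equation}
For $p>3/4$, this is stated conditionally on $\lim S_n/n^{2p-1}\neq0$. For $p=3/4$, they found the limit law of $V_n$ but not that of $\ph$. The convergence \eqref{CLT} comes with no rate and no uniformity in $p$. Their exact confidence intervals hold for all $p$, but have length of order $\sqrt n/V_n$, which does not go to zero when $p\le7/8$. We are not aware of a later improvement of these results.

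Our aim is to replace \eqref{CLT} by one approximation, valid in all three regimes, with the optimal uniform error. The approximating laws come from nearly unstable autoregressions \cite{DF,CW,Ph}. In that setting, Stock \cite{St} inverted them to build confidence sets, and Mikusheva proved the uniform validity of this method \cite{Mi1} and a second order expansion near the unit root \cite{Mi2}. We borrow this point of view. The difficulty specific to the ERW is that its first steps, which are far from Gaussian, carry an amount of information of order one, out of a total which may be only of order $\log n$. We therefore combine a coupling of the late steps with a comparison of moments for the early ones.

Section 2 introduces the approximating laws, and Section 3 states the results. The martingale and Gaussian tools are developed in Appendix A, and the theorems are proved in Appendix B.

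\section{Quasi-maximum likelihood on the harmonic time scale}

Let $\cF_n=\sigma(X_1,\dots,X_n)$ and
\[
a=2p-1,\qquad \theta=2p-\frac32,\qquad H_n=\sum_{k=1}^n\frac1k,\qquad Z_n=\frac{S_n}{\sqrt n}.
\]
As in \cite{BL}, $\eps_{k+1}=X_{k+1}-a\Xb_k$ is a martingale difference with conditional variance $1-a^2\Xb_k^2$, and \eqref{DEF} gives
\begin{equation}\label{MA}
\ph-p=\frac{M_n}{2A_n},\qquad \tau_n=\frac{M_n}{\sqrt{A_n}},\qquad\text{where}\quad
M_n=\sum_{k=1}^{n-1}\Xb_k\eps_{k+1},\quad A_n=\sum_{k=1}^{n-1}\Xb_k^2 .
\end{equation}
These variables are unchanged when all the steps change sign. Their law does not depend on $q$, and we take $q=1/2$.

Put $u_k=2\theta Z_k^2+2S_k\eps_{k+1}$. Since $X_{k+1}^2=1$, we have $Z_{k+1}^2-Z_k^2=(1+u_k)/(k+1)$. Thus $\sum_{k<n}u_k/(k+1)=Z_n^2-H_n$, while $\sum_{k<n}u_k/k=2\theta A_n+2M_n$. By subtraction,
\begin{equation}\label{ITO}
2M_n=Z_n^2-H_n-2\theta A_n+\xi_n,\qquad \xi_n=\sum_{k=1}^{n-1}\frac{u_k}{k(k+1)}.
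\end{equation}
Apart from $\xi_n$, this is It\^o's formula at time $H_n$ for the Ornstein--Uhlenbeck process $dY_t=\theta Y_tdt+dW_t$. After rescaling time to $[0,1]$, we are led to the following family. For $c\in\dR$ and a standard Brownian motion $B$, let
\begin{equation}\label{OU}
dJ_t=cJ_t\,dt+dB_t,\qquad J_0=0,\qquad
F_c(x)=\dP\Bigg(\frac{\int_0^1J_t\,dB_t}{\big(\int_0^1J_t^2\,dt\big)^{1/2}}\le x\Bigg).
\end{equation}
The function $F_0$ is the Dickey--Fuller distribution function. We shall study
\[
d_n(p)=\sup_{x\in\dR}\big|\dP_p(\tau_n\le x)-F_{c_n(p)}(x)\big|,\qquad c_n(p)=\Big(2p-\frac32\Big)H_n .
\]
The standard normal distribution function and density are denoted by $\Phi$ and $\varphi$.

\section{Main results}

Our main theorem requires no knowledge of the regime.

\begin{theorem}\label{T-MAIN}
There is an absolute constant $C$ such that, for all $n\ge2$ and all $p\in[0,1]$,
\begin{equation}\label{MAIN}
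d_n(p)\le C\Big(\frac1{\log n}+\frac1{n^{4(1-p)}}\Big).
\end{equation}
\end{theorem}

Theorems \ref{T-DR} and \ref{T-SR} show that each term in \eqref{MAIN} is attained. We do not compute $C$, and we do not claim that \eqref{MAIN} is sharp at every fixed $p$.

\subsection{The diffusive regime}

We first identify the term of order $1/\log n$.

\begin{theorem}\label{T-DR}
Fix $0\le p<3/4$. Uniformly in $x\in\dR$,
\[
\dP_p(\tau_n\le x)=F_{c_n(p)}(x)+\frac{K(p)\,x\varphi(x)}{\log n}+o\Big(\frac1{\log n}\Big),
\]
where
\[
K(p)=\frac{(3-4p)(2p-1)^2}{2}\sum_{k=1}^\infty\E\big[\Xb_k^4\big]<\infty .
\]
In particular, $d_n(p)\log n$ converges to $K(p)/\sqrt{2\pi e}$, which is positive unless $p=1/2$.
\end{theorem}

The Gaussian approximation \eqref{CLT} is less accurate, even in this regime.

\begin{theorem}\label{T-EDGE}
Fix $0\le p<3/4$. Uniformly in $x\in\dR$,
\[
\dP_p(\tau_n\le x)=\Phi(x)+\frac{\varphi(x)}{\sqrt{(3-4p)\log n}}+O\Big(\frac1{\log n}\Big).
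\]
\end{theorem}

\subsection{The critical regime}

The next result settles the case left open in \cite[Remark 3.6]{BL}.

\begin{theorem}\label{T-CR}
For $p=3/4$ and all $n\ge2$,
\begin{equation}\label{BECR}
\sup_{x\in\dR}\Bigg|\dP(\tau_n\le x)-\dP\Bigg(\frac{B_1^2-1}{2\big(\int_0^1B_t^2dt\big)^{1/2}}\le x\Bigg)\Bigg|\le\frac{C}{(\log n)^2}.
\end{equation}
Moreover, let $p_n=3/4+h_n/\log n$ with $h_n\to h\in\dR$, and let $J$ solve \eqref{OU} with $c=2h$. Under $\dP_{p_n}$,
\begin{equation}\label{WIN}
\Big((\ph-p_n)\log n,\ \frac{V_n}{(\log n)^2}\Big)\liml
\Bigg(\frac{\int_0^1J_t\,dB_t}{2\int_0^1J_t^2dt},\ 4\int_0^1J_t^2dt\Bigg).
\end{equation}
\end{theorem}

Let $L_n(p)$ be the likelihood of $(X_1,\dots,X_n)$. The LAN and LAMN properties of \cite{BL} have the following critical counterpart, which is of the locally asymptotically Brownian functional type of Jeganathan \cite{Je}.

\begin{theorem}\label{T-LABF}
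Under $\dP_{3/4}$, if $h_n\to h$,
\[
\log\frac{L_n(3/4+h_n/\log n)}{L_n(3/4)}=h_n\frac{2M_n}{\log n}-\frac{h_n^2}{2}\frac{V_n}{(\log n)^2}+o(1)\qquad\text{a.s.}
\]
and $\big(2M_n/\log n,\,V_n/(\log n)^2\big)$ converges in distribution to $\big(B_1^2-1,\,4\int_0^1B_t^2dt\big)$.
\end{theorem}

\begin{remark}
The limiting likelihood ratio is a Girsanov density, so the laws with parameters $3/4$ and $3/4+1/\log n$ are mutually contiguous. No estimator can have an error $o(1/\log n)$ in probability under both. In this sense, the speed $\log n$ in \eqref{WIN} is optimal.
\end{remark}

\subsection{The superdiffusive regime}

The second term in \eqref{MAIN} reflects a loss of variance when $p$ is close to $1$. Together with the critical window, it is the only obstruction to asymptotic normality.

\begin{theorem}\label{T-SR}
There is an absolute constant $C$ such that, for all $n\ge2$ and $p\in[0,1]$,
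\begin{equation}\label{LOW}
d_n(p)\ge\frac{1}{C\,n^{4(1-p)}}-\frac{C}{(\log n)^2}.
\end{equation}
For any sequence $(p_n)$ in $[0,1]$, $\sqrt{V_n}(\ph-p_n)$ converges under $\dP_{p_n}$ to $\mathcal N(0,1)$ if and only if
\[
|p_n-3/4|\log n\to\infty\qquad\text{and}\qquad(1-p_n)\log n\to\infty .
\]
\end{theorem}

\begin{remark}
For $p=1$, we have $\ph=1$ for all $n$. This value must therefore be excluded from \cite[Theorem 3.8]{BL}.
\end{remark}

\subsection{Uniform confidence intervals}

For $0<\alpha<1$, let $t_\alpha(c)$ be the $\alpha$-quantile of $F_c$ and
\[
\mathcal C_n=\Big\{p\in[0,1]:\ t_{\alpha/2}(c_n(p))\le\sqrt{V_n}(\ph-p)\le t_{1-\alpha/2}(c_n(p))\Big\}.
\]

\begin{theorem}\label{T-CI}
There is a constant $C_\alpha$ such that, for all $n\ge2$ and all $p\in[0,1]$,
\[
1-\alpha-\frac{C_\alpha}{\log n}\le\dP_p(p\in\mathcal C_n)\le1-\alpha+2d_n(p).
\]
Moreover, $\mathcal C_n$ is contained in the interval $\big[\ph-C_\alpha/\sqrt{V_n},\ \ph+C_\alpha/\sqrt{V_n}\big]$.
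\end{theorem}

By the asymptotics of $V_n$ in \cite{BL}, this interval has length of order $(\log n)^{-1/2}$, $(\log n)^{-1}$ and $n^{3/2-2p}$ in the three regimes.

\subsection{Statistical tests}

We reject the hypothesis $p=p_0$ when $p_0\notin\mathcal C_n$. The critical value is now allowed.

\begin{theorem}\label{T-TEST}
For every $p_0\in[0,1]$, this test has size at most $\alpha+C_\alpha/\log n$. For $p_0=3/4$, its size is $\alpha+O((\log n)^{-2})$, and its power at $3/4+h/\log n$ converges to
\[
\dP\Bigg(\frac{J_1^2-1}{2\big(\int_0^1J_t^2dt\big)^{1/2}}\notin\big[t_{\alpha/2}(0),t_{1-\alpha/2}(0)\big]\Bigg),
\]
where $J$ solves \eqref{OU} with $c=2h$.
\end{theorem}

\appendix
\section{The martingale and Gaussian tools}

We write $H=H_n$. The constants $C$, and those implied by $O(\cdot)$ and $\asymp$, do not depend on $n,p,c,x$ unless $p$ is said to be fixed. They may depend on the order of a moment, of a derivative or of a polynomial decay. All our bounds are trivial for bounded $n$, so we take $n$ larger than an absolute constant. We distinguish two ranges,
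\[
\text{(I)}\quad\theta\le\frac{100\log H}{H},\qquad\qquad\text{(II)}\quad\theta>\frac{100\log H}{H}.
\]
The numerical exponents in the proofs are not optimized.

\subsection{Early and late steps in range (I)}

Let $m=\lceil H^{2000}\rceil$. In range (I), we have $\theta\le1/8$, $H_m=O(\log H)$ and $e^{\theta^+H_m}\le2$. For the solution of $dY_t=\theta Y_tdt+dW_t$ with $Y_0=0$, put
\[
Z^\circ=Y_{H_m},\qquad M^\circ=\int_0^{H_m}Y_t\,dW_t,\qquad A^\circ=\int_0^{H_m}Y_t^2\,dt .
\]

\begin{lemma}\label{L-MOM}
In range (I), for every $r\ge2$, the variables $Z_m,M_m,A_m,Z^\circ,M^\circ,A^\circ$ have $L^r$ norms $O((\log H)^2)$. Moreover,
\begin{gather}
\|\xi_m\|_r\le C,\qquad|\E\xi_m|\le C|\theta|,\qquad\|\xi_n-\xi_m\|_r\le Cm^{-1/3},\label{XI}\\
|\E Z_m^2-\E (Z^\circ)^2|\le C|\theta|e^{2\theta H_m},\qquad|\E A_m-\E A^\circ|\le C,\label{MATCH}\\
\E A_m-\E M_m^2=a^2\sum_{k<m}\E\Xb_k^4\le C,\qquad\E A^\circ=\E(M^\circ)^2.\label{BRACKET}
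\end{gather}
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{AR}
Z_{k+1}=\rho_kZ_k+\frac{\eps_{k+1}}{\sqrt{k+1}},\qquad
0\le\rho_k=\Big(1+\frac ak\Big)\sqrt{\frac k{k+1}}=1+\frac{\theta}{k+1}+O(k^{-2}).
\end{equation}
Hence $\prod_{i=j}^{k-1}\rho_i\le Ce^{\theta(H_k-H_j)}$. As $|\eps_k|\le2$, Burkholder's inequality gives
\begin{equation}\label{ZK}
\|Z_k\|_r\le C\sqrt{H_k}\,e^{\theta^+H_k}\le Ck^{1/6}.
\end{equation}
Thus $\|u_k\|_r\le Ck^{2/3}$ and $|\E u_k|\le C|\theta|k^{1/3}$, which prove \eqref{XI}. The bounds on the norms follow from \eqref{ZK}, \eqref{ITO} and their Gaussian analogues. We obtain \eqref{BRACKET} from the martingale isometry and $\E\Xb_k^4\le Ck^{-4/3}$.

Let $s_k=\E Z_k^2$ and $s(t)=\E Y_t^2$. Then $s_{k+1}=s_k+(1+2\theta s_k)/(k+1)$ with $s_0=0$, while $s'(t)=1+2\theta s(t)=e^{2\theta t}$. By Taylor's formula,
\[
s_{k+1}-s(H_{k+1})=\Big(1+\frac{2\theta}{k+1}\Big)\big(s_k-s(H_k)\big)+O\Big(\frac{|\theta|e^{2\theta H_{k+1}}}{(k+1)^2}\Big).
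\]
Since $\prod_{i=j+1}^k|1+2\theta/i|\le Ce^{2\theta(H_k-H_j)}$, we get $|s_k-s(H_k)|\le C|\theta|e^{2\theta H_k}$. Consequently,
\[
\sum_{k<m}\frac{|s_k-s(H_k)|}{k}\le C\int_0^{H_m}|\theta|e^{2\theta t}dt\le C .
\]
Finally, $0\le s'\le4$ on $[0,H_m]$, so that $\sum_{k<m}s(H_k)/k=\int_0^{H_m}s(t)dt+O(1)$. This proves \eqref{MATCH}.
\end{proof}

The late steps are handled by Skorokhod's embedding, which was used for the ERW in \cite{CGS,Bn}.

\begin{lemma}\label{L-COUP}
In range (I), one can construct the ERW together with a Brownian motion $(W_t)_{t\ge H_m}$, independent of $\cF_m$, with the following property. Let $dY_t=\theta Y_tdt+dW_t$ for $t\geq H_m$, with $Y_{H_m}=Z_m$, and
\[
M^*=M_m+\int_{H_m}^HY_t\,dW_t,\qquad A^*=A_m+\int_{H_m}^HY_t^2\,dt .
\]
Then
\begin{equation}\label{COUP}
\E|M_n-M^*|+\E|A_n-A^*|\le CH^{-110},\qquad
\dP\big(|\tau_n\sqrt{A^*}-M^*|>H^{-2}\big)\le CH^{-2}.
\end{equation}
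\end{lemma}

\begin{proof}
Start from $X_1,\dots,X_m$ and an independent $W$. Put $\sigma_m=H_m$. For $k\ge m$, let $\sigma_{k+1}$ be the first time $t\geq\sigma_k$ at which $W_t-W_{\sigma_k}$ takes one of the two values $(\pm1-a\Xb_k)/\sqrt{k+1}$, and set $X_{k+1}=\pm1$ accordingly. This defines an ERW. Given the past, $\sigma_{k+1}-\sigma_k$ has mean $(1-a^2\Xb_k^2)/(k+1)$ and second moment $O(k^{-2})$. By \eqref{ZK}, $\delta_k=W_{\sigma_k}-W_{H_k}$ satisfies
\[
\E\delta_k^2=\E|\sigma_k-H_k|\le C\Big(\sum_{j\ge m}j^{-2}\Big)^{1/2}+\sum_{j\ge m}\frac{\E\Xb_j^2}{j}\le Cm^{-1/2}.
\]
For $t\le H$ and $k\le n$, the $L^2$ norms of $Y_t$ and $Z_k$ are $O(H^{101})$. Also, $\|Y_t-Y_{H_k}\|_2\le CH^{101}k^{-1/2}$ for $t\in[H_k,H_{k+1}]$. Therefore
\[
Y_{H_{k+1}}=\rho_kY_{H_k}+W_{H_{k+1}}-W_{H_k}+R_k,\qquad\|R_k\|_2\le CH^{101}k^{-3/2}.
\]
By \eqref{AR}, $\zeta_k=Z_k-Y_{H_k}-\delta_k$ solves $\zeta_{k+1}=\rho_k\zeta_k+(\rho_k-1)\delta_k-R_k$ with $\zeta_m=0$. Products of consecutive $\rho_k$ are $O(H^{100})$, so $\|Z_k-Y_{H_k}\|_2\le CH^{201}m^{-1/4}$ for $m\le k\le n$. By the Cauchy--Schwarz inequality,
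\[
\E|Z_n^2-Y_H^2|+\E|A_n-A^*|\le CH^{303}m^{-1/4}.
\]
It\^o's formula and \eqref{ITO} at time $m$ give $2M^*=Y_H^2-H-2\theta A^*+\xi_m$. Comparing with \eqref{ITO} at time $n$ and using \eqref{XI}, we obtain the first bound in \eqref{COUP}. Since $A_n,A^*\ge1$,
\[
|\tau_n\sqrt{A^*}-M^*|\le|M_n|\,|A_n-A^*|+|M_n-M^*| .
\]
As $\E M_n^2\le CH^{203}$, we have $\dP(|M_n|>H^{103})\le CH^{-3}$. Markov's inequality gives the second bound.
\end{proof}

\subsection{Dependence on the initial data}\label{S-OU}

In this subsection, $c\in\dR$ is arbitrary and $J$ solves the equation in \eqref{OU} with $J_0=y$. Put $\kappa=\max(1,|c|)$, $\jz=\sqrt{1+z^2}$ and
\[
z=J_1,\qquad w=\int_0^1J_t^2dt,\qquad N=\int_0^1J_t\,dB_t=\frac{z^2-y^2-1}{2}-cw .
\]
The density $\pi_y$ of $z$ is Gaussian with mean $ye^c$ and variance $\int_0^1e^{2ct}dt$. For $x\in\dR$ and $v\geq0$, let
\[
\mathcal E=\Big\{\frac{\mu}{\sqrt\kappa}+N\le x\sqrt{\frac v\kappa+w}\Big\},\qquad U(y,\mu,v)=\dP(\mathcal E),
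\]
so that $U(0,0,0)=F_c(x)$. We have $\mathcal E=\{\mathsf t_\beta(z,w+v/\kappa)\le x\}$, where
\begin{equation}\label{BETA}
\mathsf t_\beta(z,w)=\frac{z^2-\beta-2cw}{2\sqrt w},\qquad\beta=1+y^2-\frac{2\mu}{\sqrt\kappa}-\frac{2cv}{\kappa}.
\end{equation}
We study $U$ on the box $Q=\{|y|\le1/10,\ |\mu|\le1/10,\ 0\le v\le1/10\}$, on which $|\beta-1|<1/2$. Let
\[
\overline w=\E[w\mid z],\qquad\omega=\frac{\kappa^{3/2}(w-\overline w)}{\jz}.
\]

\begin{lemma}\label{L-DENS}
Given $z$, the variable $\omega$ has a density $g(y,z,\omega)$ which is smooth in its three arguments. For every $k$, $g$ and each of its partial derivatives are $O((1+|\omega|)^{-k})$, uniformly in $c\in\dR$, $|y|\le1$ and $z\in\dR$.
\end{lemma}

\begin{proof}
By Girsanov's theorem, the law of $J$ given $z$ is that of the Brownian bridge from $y$ to $z$, tilted by $\exp(-c^2w/2)$. Hence, with $\lambda_j=1/(c^2+\pi^2j^2)$ and independent standard normal variables $\eta_j$,
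\[
J_t=y\frac{\sinh c(1-t)}{\sinh c}+z\frac{\sinh ct}{\sinh c}+\sum_{j\ge1}\sqrt{\lambda_j}\,\eta_j\sqrt2\sin(\pi jt),
\]
the case $c=0$ being understood by continuity. In particular,
\begin{equation}\label{WBAR}
c\,\overline w=\frac{c\coth c-1}{2c}+\frac{y^2+z^2}{2}\Big(\coth c-\frac{c}{\sinh^2c}\Big)+yz\,\frac{c\cosh c-\sinh c}{\sinh^2c}.
\end{equation}
The deterministic part of $J$ has coefficients $\sqrt2\pi j\lambda_j(y-(-1)^jz)$ in the sine basis. Thus $\omega=\sum_j\big(\nu_j\eta_j+l_j(\eta_j^2-1)\big)$, where
\[
l_j=\frac{\kappa^{3/2}\lambda_j}{\jz},\qquad\nu_j=2\sqrt2\pi j(\kappa\lambda_j)^{3/2}\,\frac{y-(-1)^jz}{\jz}.
\]
Its characteristic function $\psi$ is given by
\begin{equation}\label{PSI}
\log\psi(s)=\sum_{j\ge1}\Big(P(sl_j)-\frac{s^2\nu_j^2}{2(1-2isl_j)}\Big),\qquad P(u)=-iu-\frac12\log(1-2iu).
\end{equation}
Both $\sum\lambda_j^2$ and $\sum j^2\lambda_j^3$ are $O(\kappa^{-3})$. So $(l_j)$, $(\nu_j)$ and their derivatives in $(y,z)$ are bounded in $\ell^2$. The functions $P(u)/u^2$ and $1/(1-2iu)$ are bounded on $\dR$ together with all their derivatives. Consequently, each derivative of $\log\psi$ in $(s,y,z)$ is bounded by a fixed polynomial in $|s|$.

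On the other hand, $e^{-t/2}\le(1+2t)^{-1/4}$ for $t\ge0$ gives
\[
|\psi(s)|\le\prod_{j\ge1}\big(1+4s^2l_j^2+2s^2\nu_j^2\big)^{-1/4}.
\]
Fix $k$. At least $k\kappa$ integers $j$ lie in $[\kappa,(k+2)\kappa]$, and they satisfy $l_j^2+\nu_j^2\ge1/(C\kappa)$. Hence
\begin{equation}\label{DECAY}
|\psi(s)|\le\Big(1+\frac{s^2}{C\kappa}\Big)^{-k\kappa/4}\le\Big(1+\frac{s^2}{C}\Big)^{-k/4}.
\end{equation}
All the derivatives of $\psi$ thus decrease rapidly and uniformly, and Fourier inversion completes the proof.
\end{proof}

The function $\mathsf t_\beta$ is not always monotone in $w$, and for $c>0$ it has a saddle point at $(0,\beta/(2c))$. We isolate this difficulty with a smooth even cutoff $\chi:\dR\to[0,1]$, chosen among three fixed functions.
\begin{itemize}
\item If $c\le-1$, then $\chi=1$ on $|z|\le1/4$ and $\chi=0$ on $|z|\ge1/2$.
\item If $|c|<1$, then $\chi=0$.
\item If $c\ge1$, then $\chi=0$ on $|z|\le2$ and $\chi=1$ on $|z|\ge3$.
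\end{itemize}
Write $U=U_1+U_2$, where $U_1=\E[\chi(z)\ind_{\mathcal E}]$. By the symmetry $J\mapsto-J$, both terms are even in $y$.

\begin{lemma}\label{L-REG}
The partial derivatives of $U_1$ of order at most three are $O((1+c^+)^3)$ on $Q$.
\end{lemma}

\begin{proof}
Assume $|c|\ge1$ and let $\varsigma=\sgn c$. On the support of $\chi$, we have $\varsigma(z^2-\beta)\asymp\jz^2$. So $\varsigma\,\mathsf t_\beta(z,r^2)=|z^2-\beta|/(2r)-\kappa r$ is a decreasing bijection from $r\in(0,\infty)$ onto $\dR$. Let $r_x$ be the positive solution of $\mathsf t_\beta(z,r^2)=x$. Then
\[
\mathcal E=\{\varsigma(w+v/\kappa)\ge\varsigma r_x^2\}=\{\mu/\sqrt\kappa+N\le xr_x\}.
\]
We have $N=\overline N-\varsigma\jz\omega/\sqrt\kappa$, where $\overline N=\E[N\mid z]$. Solving the quadratic equation for $r_x$, we find
\begin{equation}\label{U1}
U_1=\int\chi(z)\pi_y(z)\,\Theta(y,z,\Omega_1-\Omega_2)\,dz,
\end{equation}
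where $\Theta(y,z,\cdot)$ is the conditional distribution function of $-\varsigma\omega$ and
\begin{equation}\label{OMEGA}
\Omega_1=\frac x2\big(\sqrt{t^2+\rho}-t\big),\quad t=\frac{\varsigma x}{\sqrt\kappa\jz},\quad
\rho=\frac{2|z^2-\beta|}{\jz^2},\quad\Omega_2=\frac{\mu+\sqrt\kappa\,\overline N}{\jz}.
\end{equation}
From now on, derivatives are taken in $(y,\mu,v)$. We have $\rho\asymp1$, and the derivatives of $\rho$ are bounded. For $j\ge1$,
\[
\big|\partial_\rho^j\sqrt{t^2+\rho}\big|\le\frac{C}{\sqrt{t^2+\rho}}\le C\big(\sqrt{t^2+\rho}-t\big).
\]
So the derivatives of $\Omega_1$ are $O(|\Omega_1|)$. Next, \eqref{WBAR} gives
\[
\overline N=\frac{1-\varsigma}{2}z^2-\frac{1+\varsigma}{2}(1+y^2)+O(\kappa^{-1})+O(\kappa e^{-2\kappa})(y^2+z^2)+O(\kappa e^{-\kappa})yz,
\]
where the three coefficients $O(\cdot)$ depend only on $c$. Hence $\Omega_2$ and its derivatives are $O(R)$, where $R=1+\sqrt\kappa z^2$ if $c\le-1$, and $R=\sqrt\kappa+e^{-\kappa}|z|$ if $c\ge1$.

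The derivatives of $\Omega=\Omega_1-\Omega_2$ are therefore $O(|\Omega|+R)$. In the chain rule, they multiply derivatives of $g$, which absorb the powers of $|\Omega|$ by Lemma \ref{L-DENS}. Thus the derivatives of order $j$ of $\Theta(y,z,\Omega)$ are $O(R^j)$. Finally, $R^j$ and $\partial_y^j\pi_y/\pi_y$ have norms $O((1+c^+)^{j/2})$ in $L^2(\pi_y)$. It remains to differentiate \eqref{U1} under the integral.
\end{proof}

For $U_2$, the following averaged estimate replaces differentiability.

\begin{lemma}\label{L-SING}
There are functions $G_0,G_2$ on $[1/2,3/2]$, depending on $c$ and $x$ and bounded by $C/\kappa$, such that on $Q$,
\begin{equation}\label{U2}
U_2(y,\mu,v)=G_0(\beta)+y^2G_2(\beta)+O(y^4+v/\kappa).
\end{equation}
For $\beta,\beta_0\in[1/2,3/2]$, we have $|G_2(\beta)-G_2(\beta_0)|\le C|\beta-\beta_0|^{1/2}$. If $\beta$ is random in $[1/2,3/2]$ and $\|\beta-\beta_0\|_2\le\delta\le1/2$, then
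\begin{equation}\label{ZYG}
|\E G_0(\beta)-G_0(\beta_0)|\le\frac C\kappa\Big(\delta+|\E\beta-\beta_0|\log\frac1\delta\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $f(y,z,w)$ be the density of $(z,w)$ multiplied by $1-\chi(z)$, that is
\[
f(y,z,w)=(1-\chi(z))\,\pi_y(z)\,\frac{\kappa^{3/2}}{\jz}\,g\Big(y,z,\frac{\kappa^{3/2}(w-\overline w)}{\jz}\Big).
\]
For $|y|\le1/10$, we have $\pi_y(z)\le Ce^{-(\kappa+z^2)/C}$ on the support of $1-\chi$. This is clear if $|c|<1$. If $c\ge1$, then $|z|\le3$ and $\pi_y\le C\sqrt\kappa e^{-\kappa}$. If $c\le-1$, then $|z|\ge1/4$ and $\pi_y(z)\le C\sqrt\kappa e^{-\kappa z^2/4}$. Differentiation only costs powers of $\kappa$, $\jz$ and $1+|\omega|$, and $|w|\le C\jz^2(1+|\omega|)$. By Lemma \ref{L-DENS}, for every $k$ and every partial derivative $\partial$ in $(y,z,w)$, of any order,
\begin{equation}\label{SCHW}
|\partial f(y,z,w)|\le C\kappa^{-1}(1+|z|+|w|)^{-k}.
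\end{equation}
Since $f$ is smooth and vanishes for $w\le0$, Taylor's formula allows an extra factor $\min(1,|w|)^k$ in \eqref{SCHW}. Now
\begin{equation}\label{U2INT}
U_2=\iint_{w>0}\ind_{\{\mathsf t_\beta(z,w)\le x\}}f(y,z,w-v/\kappa)\,dz\,dw,
\end{equation}
which is even in $y$ for fixed $\beta$ and $v$. Expanding $f$ gives \eqref{U2}, with
\[
G_j(\beta)=\iint_{w>0}\ind_{\{\mathsf t_\beta\le x\}}f_j\,dz\,dw,\qquad f_j=\frac{1}{j!}\,\partial_y^jf(0,\cdot,\cdot).
\]

Let $\phi_j(\beta,s)=\iint e^{is\mathsf t_\beta}f_j\,dz\,dw$. We claim that
\begin{equation}\label{OSC}
|\partial_\beta^k\phi_j(\beta,s)|\le\frac{C|s|^k}{\kappa(1+|s|)},\qquad k=0,1,2 .
\end{equation}
The substitution $w=r^2$, $z=\zeta\sqrt r$ separates the variables in the phase:
\[
\partial_\beta^k\phi_j=\Big(\frac{-is}{2}\Big)^k\int_0^\infty\!\!\int_{\dR}e^{is\zeta^2/2}\,e^{-is(\beta/(2r)+cr)}\,\Psi(\zeta,r)\,d\zeta\,dr,\qquad
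\Psi=2r^{3/2-k}f_j(\zeta\sqrt r,r^2).
\]
By \eqref{SCHW} and the extra factor, $\kappa\Psi$ and its derivatives decrease rapidly and uniformly as $|\zeta|+r+1/r\to\infty$. This proves \eqref{OSC} for $|s|\le1$. Van der Corput's lemma \cite[Chapter VIII, Proposition 2]{Stein} states that $|\int_Ie^{i\phi}|\le C\lambda^{-1/2}$ if $\phi$ is real and smooth with $|\phi''|\ge\lambda$ on the interval $I$. It yields
\[
\Big|\int_0^\zeta e^{isu^2/2}du\Big|\le\frac{C}{\sqrt{|s|}},\qquad
\Big|\int_0^re^{-is(\beta/(2u)+cu)}du\Big|\le\frac{Cr^{3/2}}{\sqrt{|s|}}.
\]
After one integration by parts in each variable, the double integral is at most $C|s|^{-1}\iint r^{3/2}|\partial_\zeta\partial_r\Psi|$ in modulus. This proves \eqref{OSC}.

As a function of $x$, $G_j(\beta)$ is the distribution function of an atomless signed measure, whose total mass does not depend on $\beta$. The inversion formula and \eqref{OSC} give
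\[
|G_2(\beta)-G_2(\beta_0)|\le C\int_0^\infty\frac{\min(1,s|\beta-\beta_0|)}{s(1+s)}ds\le C|\beta-\beta_0|^{1/2}.
\]
In the same way, with a second order expansion in $\beta$ when $|s|\le1/\delta$,
\[
|\E G_0(\beta)-G_0(\beta_0)|\le\frac C\kappa\int_0^{1/\delta}\frac{s|\E\beta-\beta_0|+s^2\delta^2}{s(1+s)}ds+\frac C\kappa\int_{1/\delta}^\infty\frac{ds}{s^2},
\]
which implies \eqref{ZYG}.
\end{proof}

\subsection{A Gaussian scale mixture in range (II)}

We set $\sgn0=1$ and use the following elementary fact. If $\Gamma>0$, $\Lambda\ne0$, and both $|M/\Gamma-\Lambda G|$ and $\big|\sqrt A/\Gamma-|\Lambda|\big|$ are at most $R\le|\Lambda|/2$, then
\begin{equation}\label{RATIO}
\Big|\frac{M}{\sqrt A}-\sgn(\Lambda)G\Big|\le\frac{2R(1+|G|)}{|\Lambda|}.
\end{equation}

\begin{lemma}\label{L-EXP}
For $c\ge1$, we have $\sup_x|F_c(x)-\Phi(x)|\le Ce^{-c/20}$.
\end{lemma}

\begin{proof}
We may assume that $c$ is large. Let
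\[
\Lambda=\int_0^{1/2}e^{-ct}dB_t,\qquad\Gamma^2=\int_{1/2}^1e^{2ct}dt,\qquad G=\frac1\Gamma\int_{1/2}^1e^{ct}dB_t .
\]
Then $\sgn(\Lambda)G$ is standard normal. Since $J_t=e^{ct}\int_0^te^{-cs}dB_s$,
\[
\E\int_0^1\big(J_t-\Lambda e^{ct}\ind_{\{t\ge1/2\}}\big)^2dt\le\frac{e^c}{4c^2}+\frac{e^{-c}\Gamma^2}{2c}\le Ce^{-c}\Gamma^2 .
\]
By It\^o's isometry and the triangle inequality, the two errors in \eqref{RATIO}, for $M=\int_0^1J\,dB$ and $A=\int_0^1J^2dt$, are $O(e^{-c/2})$ in $L^2$. The Gaussian variable $\Lambda$ has variance at least $1/(4c)$. Outside an event of probability $O(e^{-c/20})$, we can thus apply \eqref{RATIO} with $R=e^{-c/4}$, $|\Lambda|\ge e^{-c/10}$ and $|G|\le e^{c/20}$.
\end{proof}

\begin{lemma}\label{L-MIX}
In range (II), one can construct the ERW together with independent variables $G\sim\mathcal N(0,1)$ and $D\in[0,1]$ such that
\begin{equation}\label{MIX}
\dP\big(|\tau_n-\sqrt{1-D}\,G|>H^{-2}\big)\le CH^{-2}.
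\end{equation}
Moreover, $\E D\asymp n^{-4(1-p)}$ if $p\ge15/16$, and $\E D\le CHn^{-1/8}$ otherwise.
\end{lemma}

\begin{proof}
Here $1/2<a\le1$ and $n^{-\theta}\le CH^{-100}$. Let $\ell=\lfloor\sqrt n\rfloor$ and
\[
b_k=\prod_{j=1}^{k-1}\frac{j+a}{j+1}\asymp k^{\theta-1/2},\qquad\Lambda_k=\frac{\Xb_k}{b_k},\qquad\Lambda=\Lambda_\ell,\qquad
\Gamma^2=\sum_{k=\ell}^{n-1}b_k^2\ge\frac{n^{2\theta}}{C}.
\]
The sequence $(b_k)$ is nonincreasing, and $(\Lambda_k)$ is the martingale of \cite{Be}, with increments $\eps_k/(kb_k)$. Hence $1\le\E\Lambda_k^2\le CH$ for $k\le n$, and $\E(\Lambda_k-\Lambda)^2\le CHn^{-\theta}$ for $\ell\le k\le n$. It follows that
\[
\sum_{k=1}^{n-1}\E\big(\Xb_k-\Lambda b_k\ind_{\{k\ge\ell\}}\big)^2\le CH^2n^{\theta}+CHn^{-\theta}\Gamma^2\le CH^{-98}\Gamma^2 .
\]
With $G_n=\Gamma^{-1}\sum_{k=\ell}^{n-1}b_k\eps_{k+1}$, we obtain $\E G_n^2\le1$ and
\begin{equation}\label{ERR}
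\|M_n/\Gamma-\Lambda G_n\|_2+\big\|\sqrt{A_n}/\Gamma-|\Lambda|\big\|_2\le CH^{-49}.
\end{equation}

We next show that
\begin{equation}\label{SMALL}
\dP(|\Lambda|\le H^{-4})\le CH^{-2}.
\end{equation}
If $1-p\ge H^{-2}$, we use the argument of Trinas and Valle \cite[Proposition 2.1]{TV}. In the recursion for the law of $S_{k+1}$, the weights are nonnegative, and they add up to $1-a/k$ at interior points and to $p$ at the two extreme points. So $\max_j\dP(S_k=j)$ is multiplied at step $k$ by at most $1-a/k$ as soon as $k\ge k_0=\lceil1/(1-p)\rceil$. Hence $\max_j\dP(S_\ell=j)\le(k_0/\ell)^a\le2H^2\ell^{-a}$. The event in \eqref{SMALL} involves at most $CH^{-4}\ell^a+1$ values of $S_\ell$, which proves \eqref{SMALL} in this case.

If $1-p<H^{-2}$, we use $\E\Xb_k^2\ge b_k^2$ and $1-b_k\le(1-a)(H_k-1)$ to get $\E\eps_{k+1}^2\le2(1-a)H_k$. Thus $\E(\Lambda-X_1)^2\le C(1-a)\sum_kH_kk^{-2a}\le CH^{-2}$. Since $|X_1|=1$, \eqref{SMALL} holds again.

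Applying \eqref{RATIO} with $R=H^{-10}$ on the event $\{|G_n|\le H\}$, we deduce from \eqref{ERR} and \eqref{SMALL} that
\begin{equation}\label{LIN}
\dP\big(|\tau_n-\sgn(\Lambda)G_n|>4H^{-5}\big)\le CH^{-2}.
\end{equation}

For $k\ge\ell$, generate the steps as $X_{k+1}=\sgn(\upsilon_k+a\Xb_k)$, where the $\upsilon_k$ are independent, uniform on $[-1,1]$ and independent of $\cF_\ell$. Note that $|\Lambda b_k|\le|\Xb_\ell|\le1$. Put $\eps'_{k+1}=\sgn(\upsilon_k+a\Lambda b_k)-a\Lambda b_k$, and define $G_n'$ as $G_n$ with $\eps'$ in place of $\eps$. The martingale differences $\eps_{k+1}-\eps'_{k+1}$ have variance at most $2\E|\Xb_k-\Lambda b_k|\le CH^{-49}$, so $\|G_n-G'_n\|_2\le CH^{-24}$. Given $\cF_\ell$, $\sgn(\Lambda)G'_n$ is a sum of independent centered variables, bounded by $2b_\ell/\Gamma\le Cn^{-1/4}$, with total variance $1-D$, where
\[
D=\frac{a^2\Lambda^2}{\Gamma^2}\sum_{k=\ell}^{n-1}b_k^4\in[0,1].
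\]
By the mean central limit theorem \cite{Go}, a sum of independent centered variables $\eta_k$ with total variance $\sigma^2>0$ is within $L^1$-Wasserstein distance $\sigma^{-2}\sum\E|\eta_k|^3\le\max\|\eta_k\|_\infty$ of $\mathcal N(0,\sigma^2)$. The case $\sigma=0$ is trivial. Coupling on each atom of $\cF_\ell$, we obtain a standard normal $G$, independent of $\cF_\ell$, with
\[
\E\big|\sgn(\Lambda)G'_n-\sqrt{1-D}\,G\big|\le Cn^{-1/4}.
\]
Together with \eqref{LIN}, this proves \eqref{MIX}.

If $p\ge15/16$, then $\E\Lambda^2\asymp1$, $\sum_{k=\ell}^{n-1}b_k^4\asymp n^{4a-3}$ and $\Gamma^2\asymp n^{2a-1}$, so $\E D\asymp n^{2a-2}=n^{-4(1-p)}$. Otherwise, $\E D\le CHb_\ell^2\le CHn^{-1/8}$.
\end{proof}

\section{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{T-MAIN}]
In range (II), Lemma \ref{L-EXP} gives $\sup|F_{c_n(p)}-\Phi|\le CH^{-5}$. For $0\le d\le1$, the law $\mathcal N(0,1-d)$ is within Kolmogorov distance $Cd$ of $\mathcal N(0,1)$. By Lemma \ref{L-MIX}, $d_n(p)\le C(H^{-2}+\E D)$, which implies \eqref{MAIN}.

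In range (I), we prove that $d_n(p)\le C/H$. Let $T=H-H_m\sim H$, and use Section \ref{S-OU} with $c=\theta T$. Then $\kappa\le3T/2$ and $c^+\le100\log H$. To a random triple $(Z,M,A)$, we associate
\[
y=\frac{Z}{\sqrt T},\qquad\mu=\frac{\sqrt\kappa M}{T},\qquad v=\frac{\kappa A}{T^2}.
\]
By the Markov property and Brownian scaling, $\E U(y,\mu,v)=F_{c_n(p)}(x)$ for the triple $(Z^\circ,M^\circ,A^\circ)$. For the triples $(Z_m,M_m\pm H^{-2},A_m)$, the same expectation equals $\dP(M^*\pm H^{-2}\le x\sqrt{A^*})$. Let $\Delta_\pm[\,\cdot\,]$ be the expectation for $(Z_m,M_m\pm H^{-2},A_m)$ minus the expectation for $(Z^\circ,M^\circ,A^\circ)$. Lemma \ref{L-COUP} gives
\begin{equation}\label{SAND}
\Delta_+[U]-CH^{-2}\le\dP(\tau_n\le x)-F_{c_n(p)}(x)\le\Delta_-[U]+CH^{-2}.
\end{equation}
We write $\Delta$ for either of $\Delta_\pm$. By Lemma \ref{L-MOM}, in every $L^r$, the variables $y$ and $\mu$ are $O(H^{-1/2}(\log H)^2)$, and $v$ is $O(H^{-1}(\log H)^2)$. Thus $(y,\mu,v)\notin Q$ with a probability smaller than any power of $1/H$. We may therefore condition each triple on $\{(y,\mu,v)\in Q\}$. This changes $\E U$, and each moment used below, by $O(H^{-10})$.

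Expand $U_1$ at the origin to the second order. Since $U_1$ is even in $y$, the terms in $y$, $y\mu$ and $yv$ vanish. Since $M_m$ and $M^\circ$ are centered, $\Delta[\mu]=O(H^{-2})$. By Lemma \ref{L-REG}, the terms in $\mu$, $\mu v$, $v^2$ and the remainder contribute $O(H^{-5/4})$. Hence
\begin{equation}\label{TAYLOR}
\Delta[U_1]=\partial_vU_1(0)\,\Delta[v]+\tfrac12\partial_\mu^2U_1(0)\,\Delta[\mu^2]+\tfrac12\partial_y^2U_1(0)\,\Delta[y^2]+O(H^{-5/4}).
\end{equation}
If $|c|<1$, then $U_1=0$. Otherwise $\kappa=|\theta|T$, and the three differences in \eqref{TAYLOR} are $O(|\theta|/H)$ by \eqref{MATCH} and \eqref{BRACKET}. As $(1+c^+)^3|\theta|\le C$ in range (I), we obtain $\Delta[U_1]=O(1/H)$.

We turn to $U_2$. Let $\beta_0=H/T$. By \eqref{BETA}, \eqref{ITO} and It\^o's formula,
\begin{equation}\label{BXI}
\beta=1+\frac{Z^2-2M-2\theta A}{T}=\beta_0-\frac{\xi}{T},
\end{equation}
where $\xi=\xi_m\pm2H^{-2}$ for the ERW, and $\xi=0$ for $(Z^\circ,M^\circ,A^\circ)$. By \eqref{XI}, $\|\beta-\beta_0\|_2\le C/H$ and $|\E\beta-\beta_0|\le C\kappa/H^2$. Lemma \ref{L-SING} and \eqref{MATCH} give
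\[
\Delta[G_0(\beta)]=O\Big(\frac1{\kappa H}+\frac{\log H}{H^2}\Big),\qquad
\Delta[y^2G_2(\beta)]=G_2(\beta_0)\Delta[y^2]+O(H^{-5/4})=O(H^{-5/4}),
\]
where we used $|G_2|\le C/\kappa$ and $\Delta[y^2]=O(\kappa/H^2)$. The remainder in \eqref{U2} also has expectation $O(H^{-5/4})$. Therefore
\begin{equation}\label{DU2}
\Delta[U_2]=O\Big(\frac1{\kappa H}+H^{-5/4}\Big).
\end{equation}
Inserting the bounds for $\Delta[U_1]$ and $\Delta[U_2]$ in \eqref{SAND} completes the proof.
\end{proof}

\subsection{The diffusive regime}

Both proofs use an expansion of $\Theta$. Let $c\le-1$, $y=0$, $|z|\le1/2$ and $\delta=\kappa^{-1}+z^2$. Comparing sums with integrals, we find
\[
\sum l_j^2=\frac14+O(\delta),\qquad\sum l_j^3=\frac{3}{16\sqrt\kappa}+O(\delta),\qquad\sum l_j^4+\sum\nu_j^2=O(\delta).
\]
Since $P(u)=-u^2+\frac43(iu)^3+O(u^4)$ on $\dR$, \eqref{PSI} becomes
\[
\log\psi(s)=-\frac{s^2}{4}+\frac{(is)^3}{4\sqrt\kappa}+O\big(\delta(s^2+s^4)\big).
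\]
The inequality $|e^u-e^{u'}|\le|u-u'|\max(|e^u|,|e^{u'}|)$ and \eqref{DECAY} then give
\[
\Big|\psi(s)-e^{-s^2/4}\Big(1+\frac{(is)^3}{4\sqrt\kappa}\Big)\Big|\le\frac{C\delta s^2}{(1+s^2)^2}.
\]
By Fourier inversion, uniformly in $\Omega\in\dR$,
\begin{equation}\label{THETA}
\Theta(0,z,\Omega)=\Phi_\kappa(\sqrt2\,\Omega)+O(\delta),\qquad
\Phi_\kappa(u)=\Phi(u)-\frac{(u^2-1)\varphi(u)}{\sqrt{2\kappa}}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T-DR}]
The series in $K(p)$ converges by \eqref{ZK}. Since $p<3/4$ is fixed, $c=\theta T\to-\infty$. By \eqref{DU2} and \eqref{MATCH}, both $\Delta[U_2]$ and $\Delta[y^2]$ are $o(1/H)$.

To obtain uniformity, it suffices to work along an arbitrary sequence $x_n\to x\in[-\infty,\infty]$. For $y=0$, $z$ is centered with variance $O(1/\kappa)$, and $\beta\to1+2v$. By \eqref{U1}, \eqref{OMEGA} and \eqref{THETA},
\[
U_1(0,\mu,v)\longrightarrow\Phi\big(x\sqrt{1+2v}-\sqrt2\,\mu\big).
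\]
The case $x=\pm\infty$ follows from the finite case by monotonicity in $x$. The third derivatives are bounded by Lemma \ref{L-REG}, so the first two derivatives also converge, by the Arzel\`a--Ascoli theorem. Thus $\partial_vU_1(0)\to x\varphi(x)$ and $\frac12\partial_\mu^2U_1(0)\to-x\varphi(x)$, both limits being zero if $x$ is infinite. Now \eqref{TAYLOR} and \eqref{BRACKET} give
\[
\Delta[U]=x\varphi(x)\,\frac{|\theta|}{T}\big(\E A_m-\E M_m^2\big)+o(1/H)=\frac{K(p)\,x\varphi(x)}{H}+o(1/H).
\]
We conclude by \eqref{SAND} and $\sup_x|x|\varphi(x)=1/\sqrt{2\pi e}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-EDGE}]
By Theorem \ref{T-MAIN}, it is enough to show that, for $c=-\kappa\le-1$,
\begin{equation}\label{EDGEOU}
F_c(x)=\Phi(x)+\frac{\varphi(x)}{\sqrt{2\kappa}}+O(1/\kappa).
\end{equation}
Expansions of this kind are classical for ergodic models, see \cite{My}. We include a proof which is uniform in $x$. Take $y=\mu=v=0$, so that $U_2=O(1/\kappa)$. By monotonicity of $F_c$, we may assume $|x|\le\sqrt\kappa$. Then, for $|z|\le1/2$, \eqref{OMEGA} shows that $\Omega_1$ has the sign of $x$, that $|\Omega_1|\asymp|x|$, and that
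\[
\sqrt2\,\Omega_1=x+\frac{x^2}{\sqrt{2\kappa}}+O\big((1+|x|^3)\delta\big).
\]
In Taylor's formula, the powers of $x$ are absorbed by the Gaussian tails. Hence
\[
\Phi_\kappa\big(\sqrt2(\Omega_1-\Omega_2)\big)=\Phi(x)+\frac{\varphi(x)}{\sqrt{2\kappa}}-\sqrt2\,\varphi(x)\Omega_2+O(\delta+\Omega_2^2).
\]
Here $\Omega_2=\sqrt\kappa\,\overline N/\jz$, with $\overline N=O(\delta)$ and $\E\overline N=0$. So $\E\delta$, $\E\Omega_2^2$ and $\E[\chi(z)\Omega_2]$ are $O(1/\kappa)$, and so is $1-\E\chi(z)$. We obtain \eqref{EDGEOU} from \eqref{U1} and \eqref{THETA}.
\end{proof}

\subsection{The critical regime}

\begin{proof}[Proof of Theorem \ref{T-CR}]
For $p=3/4$, we have $c=0$, $\kappa=1$ and $U=U_2$. Since $\mathsf t_\beta(\sqrt\beta z,\beta^2w)=\mathsf t_1(z,w)$, \eqref{U2INT} becomes
\[
U=\beta^{5/2}\iint_{w>0}\ind_{\{\mathsf t_1(z,w)\le x\}}f\big(y,\sqrt\beta z,\beta^2w-v\big)\,dz\,dw .
\]
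By \eqref{SCHW}, this function of $(y,\beta,v)$ has bounded derivatives of every order, uniformly in $x$. It is even in $y$. We expand it at $(0,\beta_0,0)$, with $y=Z/\sqrt T$, $v=A/T^2$ and \eqref{BXI}. By Lemma \ref{L-MOM},
\[
|\Delta[U]|\le C\,\frac{|\Delta[Z^2]|+|\Delta[\xi]|}{T}+C\,\frac{|\Delta[Z^4]|+|\Delta[Z^2\xi]|+|\Delta[\xi^2]|+|\Delta[A]|+1}{T^2}.
\]
As $\theta=0$, \eqref{XI} and \eqref{MATCH} show that $\Delta[Z^2]$ and $\Delta[\xi]$ are $O(H^{-2})$, and that $\Delta[\xi^2]$ and $\Delta[A]$ are bounded. Moreover, the $u_k=2S_k\eps_{k+1}$ are martingale differences with $\E u_k^2=4kH_k-\E Z_k^4=4kH_k+O(H_k^2)$. Since $Z_m^2=H_m+\sum_{k<m}u_k/(k+1)$,
\[
\E Z_m^4=H_m^2+\sum_{k<m}\frac{\E u_k^2}{(k+1)^2}=3H_m^2+O(1),\qquad
\E[Z_m^2\xi_m]=\sum_{k<m}\frac{\E u_k^2}{k(k+1)^2}=O(1).
\]
As $\E(Z^\circ)^4=3H_m^2$, we get $\Delta[U]=O(H^{-2})$, and \eqref{BECR} follows from \eqref{SAND}.

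Under $\dP_{p_n}$, we are in range (I), $\theta T\to2h$, and $(Z_m/\sqrt T,M_m/T,A_m/T^2)$ goes to zero in probability. The solution of the equation in \eqref{OU} depends continuously in $L^2$ on $c$ and on $J_0$. Hence Lemma \ref{L-COUP} and Brownian scaling give
\begin{equation}\label{JOINT}
\Big(\frac{M_n}{\log n},\frac{A_n}{(\log n)^2}\Big)\liml\Big(\int_0^1J_t\,dB_t,\int_0^1J_t^2dt\Big)
\end{equation}
with $c=2h$. By \eqref{MA}, this implies \eqref{WIN}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-LABF}]
Up to a term free of $p$, $\log L_n(p)=\sum_{k<n}\log(1+aX_{k+1}\Xb_k)$. Let $M_n$ be computed with $p=3/4$. Uniformly for $|a|\le3/4$, the derivative of $\log L_n$ with respect to $a$ is
\[
M_n-\Big(a-\frac12\Big)A_n+O\Big(\sum_{k\ge1}|\Xb_k|^3\Big).
\]
Under $\dP_{3/4}$, the series has finite expectation by the first bound in \eqref{ZK}. It remains to integrate from $a=1/2$ to $a=1/2+2h_n/\log n$, and to use \eqref{JOINT} with $c=0$.
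\end{proof}

\subsection{The superdiffusive regime}

\begin{proof}[Proof of Theorem \ref{T-SR}]
If $p<15/16$, the right-hand side of \eqref{LOW} is negative for $C$ large enough. Otherwise, we are in range (II). For $0\le d\le1$, we have $\dP(\sqrt{1-d}\,G\le1)\ge\Phi(1+d/2)\ge\Phi(1)+d/C$. By Lemma \ref{L-MIX},
\[
\dP(\tau_n\le1+H^{-2})\ge\Phi(1)+\frac{1}{C\,n^{4(1-p)}}-CH^{-2},
\]
and \eqref{LOW} follows from Lemma \ref{L-EXP}.

By Lemma \ref{L-EXP} and \eqref{EDGEOU}, $F_c\to\Phi$ uniformly as $|c|\to\infty$. Theorem \ref{T-MAIN} then shows that the two conditions on $(p_n)$ are sufficient. If $(1-p_n)\log n$ is bounded along a subsequence, asymptotic normality is excluded by \eqref{LOW}. If $c_n(p_n)\to c\in\dR$ along a subsequence, the limit law is $F_c$ by \eqref{JOINT}. It remains to check that $F_c\ne\Phi$.

We use the notation of Section \ref{S-OU} with $y=0$. For $\lambda>0$, the Feynman--Kac formula gives $\E e^{-\lambda w}=\exp(-\int_0^1k(t)dt)$, where $k'=\lambda+2ck-2k^2$ and $k(0)=0$. We have $k(t)>0$ for $t>0$. Since $(\partial_ck)'=2k+(2c-4k)\partial_ck$, we also have $\partial_ck(t)>0$ for $t>0$. By Girsanov's theorem, $\E[Ne^{-\lambda w}]=\partial_c\E e^{-\lambda w}<0$. If $N/\sqrt w$ were standard normal, it would be integrable. Integrating against $(\pi\lambda)^{-1/2}d\lambda$ would then give $\E[N/\sqrt w]<0$, a contradiction.
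\end{proof}

\subsection{Uniform confidence intervals}

\begin{proof}[Proof of Theorem \ref{T-CI}]
Each $F_c$ is continuous because $(z,w)$ has a density. The coverage probability therefore differs from $1-\alpha$ by at most $2d_n(p)$. This gives the upper bound, and also the lower bound in range (I), where $d_n(p)\le C/H$.

In range (II), let $t=\Phi^{-1}(1-\alpha/2)$. By Lemma \ref{L-EXP}, the two quantiles are within $C_\alpha H^{-2}$ of $\pm t$ for $n$ large enough, depending only on $\alpha$. Since $\sqrt{1-D}\,|G|\le|G|$, Lemma \ref{L-MIX} gives
\[
\dP_p(p\in\mathcal C_n)\ge\dP\big(|G|\le t-C_\alpha H^{-2}\big)-CH^{-2}\ge1-\alpha-C_\alpha H^{-2}.
\]
Finally, $c\mapsto F_c$ is weakly continuous and tends to $\Phi$ at $\pm\infty$. The family $(F_c)$ is thus tight, so its quantiles of orders $\alpha/2$ and $1-\alpha/2$ are bounded. This proves the inclusion.
\end{proof}

\subsection{Statistical tests}

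\begin{proof}[Proof of Theorem \ref{T-TEST}]
The statements on the size follow from Theorem \ref{T-CI} and \eqref{BECR}. Under the parameter $3/4+h/\log n$, \eqref{WIN} shows that $\sqrt{V_n}(\ph-3/4)$ converges in distribution to
\[
\frac{\int_0^1J_t\,dB_t+2h\int_0^1J_t^2dt}{\big(\int_0^1J_t^2dt\big)^{1/2}}=\frac{J_1^2-1}{2\big(\int_0^1J_t^2dt\big)^{1/2}}.
\]
This law has no atom, which gives the limiting power.
\end{proof}

\end{document}
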